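# Sharp Lower Bounds, Uniform over Classifiers, for Label Noise Cleaning by Averaging over Bernoulli Subsets

Claude

*Autonomous unpublished manuscript*

## Abstract

Mislabeled observations can be sought by drawing Bernoulli random subsets of a dataset, averaging for each observation the cross-validation errors of the subsets that contain it, and cutting these averages at a threshold. This paper determines how many subsets a method of this form needs. Suppose that the dataset has $N$ observations, that the clean and noisy proportions tend to $\pi_1,\pi_2>0$, and that the inclusion probability is fixed. To leading order, exact separation needs $8\pi_1\pi_2N\log N$ subsets with one cut, and $2\pi_1\pi_2N\log N$ with at most $N^{o(1)}$ rounds of deletion. If rejected observations may be examined again, a fixed number $r$ of rounds needs $8\pi_1\pi_2N\log^{(r)}N$ subsets, where $\log^{(r)}$ is the $r$-fold logarithm. Every round uses fresh subsets. The lower bounds hold for every such dataset, every classifier and every rule for choosing the cuts. They extend to all subset scores with at most $\exp(N^{o(1)})$ values, including scores built with knowledge of the noisy set. All three bounds are attained when the score is the true label noise level.

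## 1 Introduction

A supervised classifier learns from labeled data, and wrong labels reduce its accuracy. Liu, Jin and Han (2026) proposed a way to find such labels that can be used with any classifier. Their algorithm, BRSLC, draws $M$ Bernoulli random subsets and computes a cross-validation error on each. Every observation receives the mean error of the subsets that contain it. Observations with large means are deleted, and the process is repeated on the remainder.

Their theory is developed for an ideal score, the fraction of noisy observations in a subset, for which the cross-validation error is a surrogate. It gives a two-component mixture approximation when $M$ is at least some positive power of $N$, but it does not say how large $M$ must be for the components to separate. Since every subset costs a cross-validation run, it is natural to ask how far a better classifier, cut point or stepwise rule could reduce $M$.

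Existing results on related questions fall into two groups. The first fixes the response model. In quantitative group testing the response is a count, and sufficient numbers of tests for thresholding are given by Gebhard et al. (2019), Feige and Lellouche (2020) and Li et al. (2026). Limits of thresholding in linear and additive models are studied by Genovese et al. (2012), Gao and Stoev (2020) and Roy et al. (2022). The second group allows a general set function. Wang and Jia (2023) use closely related averages to estimate Banzhaf values, and prove a lower bound on estimation for the worst set function. Neither group rules out a particularly favorable classifier.

In contrast, the lower bounds in this paper hold for the best set function, subject only to a finite precision condition that cross-validation errors satisfy. For a fixed inclusion probability and limiting proportions $\pi_1,\pi_2>0$, the results are as follows.

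| Procedure, with fresh subsets in each round | Subsets needed for exact separation |
|---|---|
| One cut | $(8+o(1))\,\pi_1\pi_2N\log N$ |
| Deletion in 2 to $N^{o(1)}$ rounds, as in BRSLC | $(2+o(1))\,\pi_1\pi_2N\log N$ |
| $r$ rounds with re-examination, $r$ fixed | $(8+o(1))\,\pi_1\pi_2N\log^{(r)}N$ |

The ideal score attains each row, so no classifier improves on it to leading order. At the optimum, stepwise deletion saves exactly a factor of four, and two rounds already give the whole saving. Looking again at the rejected observations saves an unbounded factor.

The main contribution is the lower bounds. The upper bound for one cut is a concentration argument of the kind used in the group testing papers above. Iterated logarithms also occur in other problems with few adaptive rounds (Agarwal et al., 2017). The lower bounds concern averaging and are not information-theoretic: joint decoding from exact counts needs only order $N/\log N$ subsets (Scarlett and Cevher, 2017; El Alaoui et al., 2019).

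Section 2 describes the distribution of the averages for an arbitrary score. Section 3 derives the three thresholds, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

## 2 Problem setup and theoretical basis for the lower bounds

### 2.1 Noisy dataset, subset scores, and assumptions

Let $D=D_1\cup D_2$ consist of $N_1$ clean and $N_2$ noisy observations, with $N=N_1+N_2\to\infty$ and $N_i/N\to\pi_i\in(0,1)$. The data are regarded as fixed. The inclusion probability $q\in(0,1)$ does not depend on $N$. Fix an integer sequence $L=L_N$ with
$$(\log N)^3\le L\le N^{o(1)}.$$

**Definition 2.1 (Score and split).** A *pool* is a set $V\subseteq D$. A *score* is a real function $U(B,\omega)$ of a subset $B\subseteq V$ and a random seed $\omega$. Draw i.i.d. variables $\xi_{z,m}\sim\mathrm{Be}(q)$ for $z\in V$ and $1\le m\le M$, and independently draw i.i.d. seeds $\omega_m$. Put $B_m=\{z:\xi_{z,m}=1\}$ and $U_m=U(B_m,\omega_m)$. The *split at the cut $c$* is
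$$V^+(c)=\Big\{z\in V:\sum_{m=1}^M(U_m-c)\,\xi_{z,m}>0\Big\},\qquad V^-(c)=V\setminus V^+(c).$$

Thus $z\in V^+(c)$ when the mean score of the subsets containing $z$ exceeds $c$. An observation that is never sampled lies in $V^-(c)$.

**Assumption 2.1 (Finite precision).** Every score takes at most $e^L$ distinct values.

Nothing else is assumed about the score. Its values may have any size, and it may depend on $D_1$ and $D_2$. The two principal examples are the following.

- The $k$-fold cross-validation error of any classifier, randomized or not, with fold sizes differing by at most one. It is determined by $\#B$ and the total error counts in the larger and in the smaller folds, so it takes $O(N^3)$ values.
- The *label noise level* $l(B)=\#(B\cap D_2)/\#B$, with $l(\emptyset)=l(V)$. This is the normalization used in Lemma 2.1 of Liu et al. (2026).

Throughout, $1\le M\le NL$ and $N$ is large. The standard normal distribution function is $\Phi$, and "w.h.p." means with probability tending to one. Error terms are uniform over pools, scores, cuts and $M$.

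### 2.2 Dependence among observations given the scores

Write $\mathbb P_U$, $\mathbb E_U$ and $\operatorname{Var}_U$ for probability, expectation and variance conditional on $(U_1,\dots,U_M)$. Under $\mathbb P_U$ the subsets remain independent, but the inclusions within one subset need not be. Define
$$\kappa=\{q(1-q)\}^{-1/2},\qquad X_m=\big(\kappa(\xi_{z,m}-q)\big)_{z\in V},\qquad \delta_m=\mathbb E_UX_m,$$
and set
$$K=3\kappa^2L,\qquad M^+=M+KL\sqrt M.$$
The vector $\delta_m$ records what the score reveals about each inclusion. Lemma 2.1 bounds these vectors individually and jointly.

**Lemma 2.1.** There is an event $\mathcal G$, determined by the scores and of probability $1-O(L^{-2})$, on which:

(a) $\mathbb E_U\langle a,X_m\rangle^2\le K\|a\|^2$ for all $m$ and all $a\in\mathbb R^V$. In particular, $\|\delta_m\|^2\le K$.

(b) $\big\|\sum_m w_m\delta_m\big\|^2\le M^+\|w\|^2$ for all $w\in\mathbb R^M$.

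The coefficient of $M$ in $M^+$ is one, which is the source of the sharp constants. The next lemma shows that dependence among the observations inflates variances by a factor of only $O(L)$. It takes the place of the independent coupling of Liu et al. (2026), and it remains useful for counts of rare events.

**Lemma 2.2.** On $\mathcal G$, if each $f_z$ is a function of $(\xi_{z,1},\dots,\xi_{z,M})$, then
$$\operatorname{Var}_U\Big(\sum_{z\in V} f_z\Big)\le 96\kappa^4L\sum_{z\in V}\operatorname{Var}_U(f_z).$$

Let $p_z(c)=\mathbb P_U\{z\in V^+(c)\}$. The splits are nested in $c$, so Lemma 2.2 gives a statement about all cuts at once.

**Corollary 2.1.** Fix $A\subseteq V$ and $\lambda\ge L^3$. On $\mathcal G$, with $\mathbb P_U$-probability $1-O(L^{-2})$, every $c$ satisfies
$$\sum_{z\in A}p_z(c)\ge2\lambda\quad\Longrightarrow\quad\#(A\cap V^+(c))\ge\lambda.$$
The same holds with $1-p_z(c)$ and $V^-(c)$.

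### 2.3 A normal approximation valid for every score

The averages need not be approximately normal, because a few subsets with extreme scores can dominate them. Lemma 2.3 shows that these subsets contribute only a random offset, whose law is the same for nearly all observations.

**Lemma 2.3.** On $\mathcal G$, for every $c$ there are a vector $\theta\in\mathbb R^V$, a random variable $W$ with values in $[-\infty,\infty]$, and a set $Z\subseteq V$ such that
$$\|\theta\|^2\le M^+,\qquad \#Z\le 2N/L^3,$$
and, uniformly for $z\notin Z$,
$$p_z(c)=(1+o(1))\,\mathbb E\,\Phi(\theta_z+W)+O(N^{-2}),$$
$$1-p_z(c)=(1+o(1))\,\mathbb E\,\Phi(-\theta_z-W)+O(N^{-2}).$$
The expectations are over $W$. The vector $\theta$, the set $Z$ and the law of $W$ are determined by $c$ and $(U_1,\dots,U_M)$.

A score can therefore distinguish the observations outside $Z$ only through the shifts $\theta_z$, whose squares sum to at most $M^+$.

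## 3 Separation of clean and noisy observations with the fewest subsets

### 3.1 Separation by a single cut point

Two large groups cannot be shifted far apart unless $\|\theta\|$ is large. Lemma 3.1 converts this into a count of errors.

**Lemma 3.1.** Fix $\epsilon\in(0,1)$. Let $A_1,A_2\subseteq V$ be disjoint sets, chosen before sampling, of sizes $n_1,n_2\ge N/L$. Suppose that $a>0$ satisfies
$$a^2\ge\frac{M^+}{4(1-\epsilon)}\Big(\frac1{n_1}+\frac1{n_2}\Big),\qquad \lambda:=\frac{\epsilon}{16}\min(n_1,n_2)\,\Phi(-a)\ge L^3.$$
Then, with probability $1-O(L^{-2})$, every $c$ satisfies
$$\#(A_1\cap V^+(c))\ge\lambda\quad\text{or}\quad\#(A_2\cap V^-(c))\ge\lambda.$$

Lemma 3.2 is the corresponding upper bound for the label noise level. Its parameter $y$ places the cut between the clean and the noisy mean.

**Lemma 3.2.** Fix $y,\epsilon\in(0,1)$. Let $V$ have size $n=\Theta(N)$ and noise level $\rho=l(V)$. Suppose that
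$$v\ge\max\{n\rho(1-\rho),\,N^{2/3}\},\qquad T:=\frac{M}{2v}\to\infty.$$
Use the score $l$ and the cut $c=\rho+(1-q)(y-\rho)/(qn)$. Then w.h.p.
$$\#(D_1\cap V^+(c))\le Ne^{-(1-\epsilon)y^2T},\qquad \#(D_2\cap V^-(c))\le Ne^{-(1-\epsilon)(1-y)^2T}.$$

For the pool $V=D$, let
$$\mathrm{Err}=\min_c\big\{\#(D_1\cap V^+(c))+\#(D_2\cap V^-(c))\big\}$$
be the number of errors made by the best cut in hindsight.

**Theorem 3.1.** Fix $\eta\in(0,1)$.

(a) Let $M\le8\pi_1\pi_2Nt$, where $t\to\infty$ and $\limsup t/\log N<1$. Under Assumption 2.1, every score has $\mathrm{Err}\ge Ne^{-(1+\eta)t}$ w.h.p. If $t$ is instead a constant, then $\mathrm{Err}=\Omega(N)$ w.h.p.

(b) Let $M=\lceil8\pi_1\pi_2Nt\rceil$, where $t\to\infty$ and $t=O(\log N)$. The score $l$ has $\mathrm{Err}\le Ne^{-(1-\eta)t}$ w.h.p.

In particular, exact separation by one cut becomes possible at $M=(8+o(1))\pi_1\pi_2N\log N$, whatever the fixed value of $q$. Even a vanishing error rate requires $M/N\to\infty$. The condition on $M$ in Corollary 2.1 of Liu et al. (2026) is therefore not enough for separation.

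The score $l$ is an oracle in general, but it can be a cross-validation error. Suppose that the clean labels agree with a function $h^*$ of the features and the noisy labels disagree with it. A classifier that returns $h^*$ on every training set involved then has leave-one-out error $l(B)$. Hence the constants in this section cannot be raised by restricting attention to cross-validation errors.

### 3.2 Stepwise deletion

**Definition 3.1 (Deletion procedure).** Start with $V_1=D$ and run at most $L$ rounds. In round $j$, choose a score and a number $M_j$ using any information available so far. Draw $M_j$ fresh subsets of $V_j$, choose any cut $c_j$, and put $V_{j+1}=V_j^-(c_j)$. At the end, return $V_j^-(c)$ for any completed round $j$ and any $c$. The procedure is *exact* if it returns $D_1$. Its *budget* is a deterministic upper bound on $\sum_jM_j$.

BRSLC, run for at most $L$ rounds, is such a procedure. Its intermediate cut is the median of the averages of the flagged observations, and its output comes from a second cut in the penultimate round.

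A deleted clean observation cannot be recovered. Lemma 3.3 limits the progress of a round that deletes none.

**Lemma 3.3.** Fix $\epsilon\in(0,1/2)$ and suppose that $D_1\subseteq V$. With probability $1-O(L^{-2})$, every $c$ with $D_1\cap V^+(c)=\emptyset$ satisfies
$$\#V^+(c)\le\frac{N\,M^+}{2(1-2\epsilon)^3N_1\log N}+\frac{3N}{L^3}.$$

Each safe deletion thus costs about $2\pi_1\log N$ subsets or more, however the score is designed.

**Theorem 3.2.** Fix $\eta\in(0,1)$.

(a) Under Assumption 2.1, every deletion procedure with budget at most $(1-\eta)\,2\pi_1\pi_2N\log N$ is exact with probability $o(1)$.

(b) There is a two-round deletion procedure with score $l$ and budget at most $(1+\eta)\,2\pi_1\pi_2N\log N$ that is exact w.h.p.

The procedure in (b) places its first cut just below the noisy mean. This removes all but a polynomially small fraction of the noisy observations, and the remaining ones cost only $o(N)$ further subsets.

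### 3.3 Stepwise cleaning with re-examination

**Definition 3.2 (Re-examination procedure).** Start with the partition $\{D\}$. In each of $r$ rounds, every block may be split once, using fresh subsets of that block and any cut. The score and the number of subsets for each split are chosen from the information available before the round. After the splits, blocks may be merged in any way. The procedure is *exact* if the final partition is $\{D_1,D_2\}$. Its *budget* is a deterministic upper bound on the total number of subsets.

**Theorem 3.3.** Fix an integer $r\ge1$ and $\eta\in(0,1)$.

(a) Under Assumption 2.1, every $r$-round re-examination procedure with budget at most $(1-\eta)\,8\pi_1\pi_2N\log^{(r)}N$ is exact with probability $o(1)$.

(b) Algorithm 1 has budget at most $(1+\eta)\,8\pi_1\pi_2N\log^{(r)}N$ and is exact w.h.p.

**Algorithm 1 (Cleaning with re-examination).** Put $g_0=N$, $g_j=\log g_{j-1}$ and $\gamma=1+\eta/4$. Every split uses the score $l$ and the cut of Lemma 3.2 with $y=1/2$.

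1. Split $D$ into a lower and an upper block, using $\lceil(1+\eta/2)\,8\pi_1\pi_2Ng_r\rceil$ subsets.
2. For $j=1,\dots,r-1$, split each of the two blocks using $\lceil24Ng_{r-j}^{1-\gamma}\rceil$ subsets. Then merge the two lower parts, and merge the two upper parts.
3. Return the lower block as clean and the upper block as noisy.

After the first round both blocks are nearly pure. The noise levels of their subsets fluctuate little, so the later rounds are cheap.

## 4 Conclusions

This paper identified the least number of Bernoulli subsets with which averaging can separate clean from noisy observations, for one cut, for stepwise deletion and for re-examination. In each case the true label noise level is optimal to leading order among all scores of finite precision. A deletion procedure with $N^{o(1)}$ rounds cannot go below $(2-o(1))\pi_1\pi_2N\log N$ subsets, whatever its classifier and cut points. With the ideal score, one further look at both sides of the first cut lowers the order to $N\log\log N$.

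The results are asymptotic, with $q$ and the limiting proportions fixed. They do not cover a vanishing $q$ or the reuse of subsets across rounds. A particular classifier may need far more subsets than the ideal score, or may never separate the two groups.

## Supplementary Material

### S1 Two preliminary facts

**Moderate deviations.** There are absolute constants $c_0,C_0>0$ with the following property. Let $S$ be a sum of independent centered variables, each bounded in absolute value by $b$, with $\operatorname{Var}S=1$. If $y\ge0$ and $b(1+y)^3\le c_0$, then
$$\Big|\frac{\mathbb P(S>y)}{\Phi(-y)}-1\Big|\le C_0\,b(1+y)^3.\tag{S.1}$$
This is a consequence of the theorem of Feller (1943). See also inequalities (24) and (25) of Fan, Grama and Liu (2012).

**Cost of a gap.** If a vector $\theta$ has at least $n$ coordinates that are at most $s$, and at least $n'$ coordinates that are at least $s+d$ with $d>0$, then
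$$\|\theta\|^2\ge d^2\,\frac{nn'}{n+n'}.\tag{S.2}$$
Indeed, put $\alpha=\max(-s,0)$ and $\alpha'=\max(s+d,0)$. Then $\|\theta\|^2\ge n\alpha^2+n'\alpha'^2$ and $\alpha+\alpha'\ge d$, and the Cauchy–Schwarz inequality gives (S.2).

### S2 Proofs for Section 2

**Proof of Lemma 2.1.** Part (a) is a second-moment form of Chang's inequality; compare Impagliazzo et al. (2014). For a unit vector $a$, Hoeffding's inequality gives $\mathbb P(|\langle a,X_m\rangle|>y)\le2e^{-2y^2/\kappa^2}$. Integrating this tail gives
$$\mathbb E\exp(\langle a,X_m\rangle^2/\kappa^2)\le3.$$

Call a value $u$ *typical* if $\mathbb P(U_m=u)\ge e^{-2L}$. By Assumption 2.1, all $M$ scores are typical except with probability at most $Me^{-L}=O(L^{-2})$. For typical $u$, Jensen's inequality gives
$$\mathbb E[\langle a,X_m\rangle^2\mid U_m=u]\le\kappa^2\log(3e^{2L})\le K.$$
This proves (a).

For (b), let $Q_m=\delta_m\delta_m^{\top}\,\mathbb I\{U_m\text{ is typical}\}$. These matrices are i.i.d., with Frobenius norm at most $K$. By conditional Jensen,
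$$a^\top(\mathbb EQ_m)a\le\mathbb E\langle a,X_m\rangle^2=\|a\|^2.$$
Independence gives $\mathbb E\|\sum_m(Q_m-\mathbb EQ_m)\|_F^2\le MK^2$. Hence $\|\sum_mQ_m\|_{\mathrm{op}}\le M+KL\sqrt M$ except with probability at most $L^{-2}$.

Let $\mathcal G$ be the event that this bound holds and all scores are typical. On $\mathcal G$, the matrix with columns $\delta_m$ has squared operator norm at most $M^+$, which is (b). ∎

**Proof of Lemma 2.2.** Let $v_{z,m}=\operatorname{Var}_U(X_{z,m})$. Since $X_{z,m}^2=1+\kappa(1-2q)X_{z,m}$ and $|\delta_{z,m}|\le\kappa$,
$$|v_{z,m}-1|\le2\kappa|\delta_{z,m}|.\tag{S.3}$$
The set $E_m=\{z:v_{z,m}<1/2\}$ therefore has at most $16\kappa^2K$ elements. Use Cauchy–Schwarz on $E_m$ and Lemma 2.1(a) on its complement. For any $a\in\mathbb R^V$ this gives
$$\operatorname{Var}_U\langle a,X_m\rangle\le2\,\#E_m\sum_{z\in E_m}a_z^2v_{z,m}+2K\sum_{z\notin E_m}a_z^2\le32\kappa^2K\sum_za_z^2v_{z,m}.\tag{S.4}$$

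It remains to pass from one subset to $M$ subsets. This is the tensorization property known for maximal correlation (Witsenhausen, 1975; Beigi and Gohari, 2018), and we give a direct argument.

Reveal $X_1,\dots,X_M$ in order. These vectors are independent under $\mathbb P_U$, and each coordinate takes two values. The $m$th martingale increment of $f_z$ is therefore $a_{z,m}(X_{z,m}-\delta_{z,m})$, where $a_{z,m}$ depends only on the earlier subsets. Orthogonality of the increments and (S.4) give
$$\operatorname{Var}_U\Big(\sum_zf_z\Big)\le32\kappa^2K\sum_z\sum_m\mathbb E_U[a_{z,m}^2]\,v_{z,m}=32\kappa^2K\sum_z\operatorname{Var}_U(f_z).$$
Finally, $32\kappa^2K=96\kappa^4L$. ∎

**Proof of Corollary 2.1.** Given the scores, the sets
$$H_c=\Big\{\zeta\in\{0,1\}^M:\sum_m(U_m-c)\zeta_m>0\Big\}$$
form a finite nested family, and $z\in V^+(c)$ exactly when $(\xi_{z,m})_m\in H_c$. It suffices to treat the smallest $H_c$ for which $F:=\sum_{z\in A}p_z(c)\ge2\lambda$, if there is one. The count $\#(A\cap V^+(c))$ has mean $F$, and its variance is $O(LF)$ by Lemma 2.2. By Chebyshev's inequality it is below $\lambda$ with probability $O(L/F)=O(L^{-2})$. The complements are treated in the same way. ∎

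**Proof of Lemma 2.3.** We use the critical index method of Servedio (2007). Put $w_m=U_m-c$ and relabel the subsets so that $|w_1|\ge\dots\ge|w_M|$. Set $w_{M+1}=0$ and $\sigma_j^2=\sum_{m>j}w_m^2$. Let $\nu\ge0$ be the least index with
$$|w_{\nu+1}|\le L^{-3}\sigma_\nu,$$
and put $h=\min(\nu,L^8)$.

Let $Z$ consist of those $z$ for which
$$\sum_m\delta_{z,m}^2>KL^4\qquad\text{or}\qquad|\delta_{z,m}|>L^{-9}\text{ for some }m\le h.$$
Lemma 2.1(a) gives $\#Z\le M/L^4+KL^{26}\le2N/L^3$.

Let $\zeta_1,\dots,\zeta_h$ be i.i.d. $\mathrm{Be}(q)$, and put $S_0=\sum_{m\le h}w_m\zeta_m$. For $z\notin Z$, the $\mathbb P_U$-law of $(\xi_{z,m})_{m\le h}$ has density
$$\prod_{m\le h}\{1+\delta_{z,m}\kappa(\zeta_m-q)\}=1+O(L^{-1})\tag{S.5}$$
with respect to the law of $(\zeta_m)_{m\le h}$. There are three cases.

*Case 1: $\nu\le L^8$ and $\sigma_\nu>0$.* Here $h=\nu$. Define
$$\theta=\sum_{m>h}\frac{w_m}{\sigma_h}\delta_m,\qquad Y_z=\sum_{m>h}\frac{w_m}{\sigma_h}(X_{z,m}-\delta_{z,m}),\qquad W=\frac{\kappa}{\sigma_h}\Big(S_0+q\sum_{m>h}w_m\Big).$$
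Lemma 2.1(b) gives $\|\theta\|^2\le M^+$. Let $W_z$ be $W$ with each $\zeta_m$ replaced by $\xi_{z,m}$. Then $z\in V^+(c)$ if and only if $Y_z+\theta_z+W_z>0$, and $Y_z$ is independent of $W_z$ under $\mathbb P_U$.

The summands of $Y_z$ are independent, centered and bounded by $\kappa L^{-3}$. For $z\notin Z$, (S.3) and Cauchy–Schwarz give
$$|\operatorname{Var}_UY_z-1|\le2\kappa L^{-3}\sqrt{KL^4}=O(L^{-1/2})=o(1/\log N).$$
Apply (S.1) to the standardized variables $\pm Y_z$ in the range $|y|\le2\sqrt{\log N}$. In this range the error in the variance changes normal tails by a factor $1+o(1)$. Beyond it, the tails of $Y_z$ and of the normal law are $O(N^{-2})$. Thus, uniformly in $y\in\mathbb R$,
$$\mathbb P_U(Y_z>-y)=(1+o(1))\Phi(y)+O(N^{-2}),$$
$$\mathbb P_U(Y_z\le-y)=(1+o(1))\Phi(-y)+O(N^{-2}).$$
Take $y=\theta_z+W_z$ and average using (S.5).

*Case 2: $\nu\le L^8$ and $\sigma_\nu=0$.* Take $\theta=0$. Let $W=+\infty$ if $S_0>0$, and $W=-\infty$ otherwise. The claim follows from (S.5).

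*Case 3: $\nu>L^8$.* Take $\theta$ and $W$ as in Case 2, and put $R=\sum_{m>h}|w_m|$. The terms with $m>h$ can affect whether $z\in V^+(c)$ only if $|\sum_{m\le h}w_m\xi_{z,m}|\le R$. By (S.5), it suffices to show that $\mathbb P(|S_0|\le R)=O(N^{-2})$.

For $1\le j\le h$ we have $|w_j|>L^{-3}\sigma_{j-1}$, and hence $\sigma_j^2\le(1-L^{-6})\sigma_{j-1}^2$. Put $m_i=iL^7+1$. For $0\le i<L$,
$$R\le\sum_{m\ge m_{i+1}}|w_m|\le\sqrt M\,e^{-L/2}\sigma_{iL^7}\le\sqrt M\,e^{-L/2}L^3|w_{m_i}|<\tfrac13|w_{m_i}|.$$
Fix all the $\zeta_m$ except $\zeta_{m_0},\dots,\zeta_{m_{L-1}}$. Two assignments of these $L$ variables that first differ at $m_i$ give values of $S_0$ more than $\frac23|w_{m_i}|>2R$ apart. At most one assignment therefore has $|S_0|\le R$. Its probability is at most $\max(q,1-q)^L=O(N^{-2})$. ∎

### S3 Proofs for Section 3.1

**Proof of Lemma 3.1.** Work on $\mathcal G$ and fix $c$. Take $\theta,W,Z$ from Lemma 2.3, and let $w\in[-\infty,\infty]$ be a median of $W$. At least one of the following holds:

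1. At least $\epsilon n_1$ points of $A_1$ have $\theta_z+w\ge-a$.
2. At least $\epsilon n_2$ points of $A_2$ have $\theta_z+w\le a$.

If both failed, $w$ would be finite, and (S.2) with $d=2a$ would give the contradiction
$$\|\theta\|^2>4a^2(1-\epsilon)\frac{n_1n_2}{n_1+n_2}\ge M^+.$$

In the first case, at least $\epsilon n_1/2$ of these points lie outside $Z$. The hypothesis on $\lambda$ implies $\Phi(-a)\ge1/N$, so each of them has
$$p_z(c)\ge(\tfrac12-o(1))\Phi(-a)-O(N^{-2})\ge\tfrac14\Phi(-a).$$
Hence $\sum_{z\in A_1}p_z(c)\ge2\lambda$. In the second case we obtain $\sum_{z\in A_2}(1-p_z(c))\ge2\lambda$ in the same way. One of these two inequalities holds for every $c$, and Corollary 2.1 completes the proof. ∎

**Proof of Lemma 3.2.** Let $s_z=\mathbb I\{z\in D_2\}$. For one subset $B$ with indicators $\xi_z$, define
$$S=\sum_{z\in B}(s_z-\rho)=\sum_{z\in V}(s_z-\rho)(\xi_z-q),\qquad R=qn\{l(B)-\rho\}.$$
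Then $R=qnS/\#B$ when $B\ne\emptyset$, and conditioning on $\#B$ shows that $\mathbb ER=0$.

Given $z\in B$ and $\#B=j$, the mean of $S$ is $(s_z-\rho)(n-j)/(n-1)$. Also $\mathbb E[1/\#B\mid z\in B]=\{1-(1-q)^n\}/(qn)$. Consequently
$$\mathbb E[R\xi_z]=q(s_z-\rho)\frac{n}{n-1}\{1-q-(1-q)^n\}=q(1-q)(s_z-\rho)+o(1).$$

Let $R'=R$ if both $|S|$ and $|\#B-qn|$ are at most $\sqrt N\log N$, and let $R'=0$ otherwise. Hoeffding's inequality gives $\mathbb P(R'\ne R)\le4e^{-2(\log N)^2}$. Thus w.h.p. $R'_m=R_m$ for all $m$. Since $|R|\le N$, the truncation changes the means above by $o(1)$. Moreover,
$$|R'|\le(1+o(1))\min\{|S|,\sqrt N\log N\}.$$

Put $d=(1-q)(y-\rho)$ and $G_{z,m}=(R'_m-d)(\xi_{z,m}-q)$. For each $z$ these variables are i.i.d. in $m$, and
$$\mathbb EG_{z,m}=q(1-q)(s_z-\rho)+o(1),\qquad\mathbb EG_{z,m}^2\le(1+o(1))q^2(1-q)^2v,\qquad|G_{z,m}|=o(v).$$
For the second bound, remove the term indexed by $z$ from $S$. The remainder is independent of $\xi_z$ and has variance at most $q(1-q)v$, while the removed term and $d$ are $O(1)$.

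Since $\operatorname{Var}R'=O(v)=o(M)$, we also have $\sum_mR'_m=o_{\mathbb P}(M)$. Therefore
$$\frac{n}{M(1-q)}\sum_m\{l(B_m)-c\}\xi_{z,m}=s_z-y+e_z+o_{\mathbb P}(1),\qquad e_z=\frac{\sum_m(G_{z,m}-\mathbb EG_{z,m})}{Mq(1-q)},$$
where the $o_{\mathbb P}(1)$ term is uniform in $z$.

For fixed $b>0$, Bernstein's inequality gives $\mathbb P(\pm e_z\ge b)\le\exp\{-(1-o(1))b^2T\}$. W.h.p. every misplaced clean point has $e_z\ge y\sqrt{1-\epsilon/2}$, and every misplaced noisy point has $-e_z\ge(1-y)\sqrt{1-\epsilon/2}$. Since $T\to\infty$, Markov's inequality for the numbers of such points proves the lemma. ∎

**Proof of Theorem 3.1.** For (a), we may assume $t\ge1$, so that $M^+\le(1+o(1))\,8\pi_1\pi_2Nt$. Apply Lemma 3.1 with $A_i=D_i$, a small fixed $\epsilon$, and $a^2=2t/(1-2\epsilon)$. If $t$ is constant, then $\lambda=\Theta(N)$. If $t\to\infty$, then
$$\lambda=N\exp\Big\{-\frac{(1+o(1))\,t}{1-2\epsilon}\Big\}.\tag{S.6}$$
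For small enough $\epsilon$, this exceeds both $L^3$ and $Ne^{-(1+\eta)t}$.

For (b), apply Lemma 3.2 with $y=1/2$, $\epsilon=\eta/2$ and $v=N_1N_2/N$, so that $T=(4+o(1))t$. ∎

### S4 Proofs for Section 3.2

**Proof of Lemma 3.3.** Work on $\mathcal G$. By Corollary 2.1, except with probability $O(L^{-2})$, every cut that flags no clean point satisfies
$$\sum_{z\in D_1}p_z(c)<2L^3.$$
Among the cuts satisfying this inequality, choose $c^*$ with the largest set $H_{c^*}$. Such a cut exists because $H_c$ is empty for large $c$, and it can be chosen from the scores alone. It suffices to bound $\#(D_2\cap V^+(c^*))$.

Take $\theta,W,Z$ from Lemma 2.3 at $c^*$. Let $s$ be the $\lceil\epsilon N_1\rceil$th largest value of $\theta_z$ on $D_1$. At least $\epsilon N_1/2$ clean points outside $Z$ have $\theta_z\ge s$, so
$$\mathbb E\,\Phi(s+W)=O(L^3/N).$$
With $u=\sqrt{2\log N}$, Markov's inequality gives
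$$\mathbb P\{s+W>-(1-\epsilon)u\}\le\frac{O(L^3/N)}{\Phi(-(1-\epsilon)u)}\le N^{-1+(1-\epsilon)^2+o(1)}\le N^{-\epsilon^2}.$$

Now divide the noisy points of $V$ into three groups.

The first group is $D_2\cap Z$. It has at most $2N/L^3$ points.

The second group consists of the other noisy points with $\theta_z\le s+(1-2\epsilon)u$. For each of them,
$$\mathbb E\,\Phi(\theta_z+W)\le\Phi(-\epsilon u)+N^{-\epsilon^2}\le2N^{-\epsilon^2},$$
and so $p_z(c^*)=O(N^{-\epsilon^2})$. By Markov's inequality, at most $N/L^3$ of these points lie in $V^+(c^*)$, except with probability $O(L^3N^{-\epsilon^2})=O(L^{-2})$.

The third group contains the remaining $n'\le N_2$ noisy points. At least $(1-\epsilon)N_1$ clean points have $\theta_z\le s$. Hence (S.2) gives
$$M^+\ge(1-2\epsilon)^2u^2\,\frac{(1-\epsilon)N_1n'}{N},\qquad\text{so}\qquad n'\le\frac{N\,M^+}{2(1-2\epsilon)^3N_1\log N}.$$
Adding the three bounds proves the lemma. ∎

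**Proof of Theorem 3.2.** For (a), let $\mathcal M$ be the budget. Apply Lemma 3.3, conditionally on the past, to every round whose pool contains $D_1$. There are at most $L$ rounds, so all its conclusions hold together with probability $1-O(L^{-1})$.

If the output is $D_1$, then each noisy point was removed by a cut that removed no clean point, and the output is obtained with at most one cut from each round. Also
$$\sum_jM_j^+\le\mathcal M+KL^2\sqrt{\mathcal M}=\mathcal M+o(N).$$
It follows that
$$N_2\le\frac{N(\mathcal M+o(N))}{2(1-2\epsilon)^3N_1\log N}+\frac{3N}{L^2}\le\frac{1-\eta+o(1)}{(1-2\epsilon)^3}\,\pi_2N.$$
This is impossible when $\epsilon$ is small and $N$ is large.

For (b), choose $y,\epsilon\in(0,1)$ with $(1-\epsilon)y^2(1+\eta/2)>1$. In the first round, apply Lemma 3.2 with
$$v=N_1N_2/N,\qquad M_1=\lceil(2+\eta)v\log N\rceil.$$
W.h.p. no clean point is deleted and at most $N^{1-\beta}$ noisy points remain, for a constant $\beta\in(0,1/3)$.

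In the second round, apply Lemma 3.2 with $v=N^{1-\beta}$, $y=1/2$, $\epsilon=1/10$ and $M_2=\lceil10v\log N\rceil$. W.h.p. both error counts are at most $N^{-1/8}$, and hence are zero. Since $M_2=o(N)$, the total is within the budget. ∎

### S5 Proof of Theorem 3.3

**Lower bound.** Define the *impurity* of a block by
$$\mu(V)=\min\{\#(V\cap D_1),\,\#(V\cap D_2)\}.$$
Merging a block with others cannot lower its impurity, and both blocks of an exact output have impurity zero.

First we show that, under the hypotheses of Lemma 3.1 for $A_i=V\cap D_i$, w.h.p. every split of $V$ has a part of impurity at least $\lambda$. Apply that lemma to both orders of the pair $(A_1,A_2)$. Suppose that both parts had impurity below $\lambda$. Each part would then contain fewer than $\lambda$ points of some class. This cannot be the same class in both parts, because $2\lambda\le\mu(V)$. The two applications of Lemma 3.1 exclude the two remaining possibilities.

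Put $\beta=1-\eta/2$ and recall that $g_j=\log^{(j)}N$. We prove by induction on $j=1,\dots,r$ that, w.h.p., after round $j$ some block $V$ has
$$\mu(V)\ge Ng_{r-j}^{-\beta}.\tag{S.7}$$
A block that is not split keeps its impurity, so only splits need to be considered.

For $j=1$, use (S.6) with $t=(1-\eta)g_r$ and small $\epsilon$. This gives $\lambda\ge Ne^{-\beta g_r}=Ng_{r-1}^{-\beta}\ge L^3$.

Suppose that (S.7) holds for some $1\le j<r$. Condition on the past and choose such a block $V$. Both of its classes have at least $N/\log N\ge N/L$ points, and its split has $M^+=O(Ng_r)$. In Lemma 3.1 we may therefore take $\epsilon=1/2$ and
$$a^2=Cg_r\,g_{r-j}^{\beta}$$
for a constant $C$. Since $g_r\le\log g_{r-j}$ and $\beta<1$, we have $a^2=o(g_{r-j})$. Hence
$$\lambda\ge\tfrac1{32}Ng_{r-j}^{-\beta}\,\Phi(-a)=Ne^{-o(g_{r-j})}\ge Ng_{r-j-1}^{-\beta}\ge N^{1-\beta}\ge L^3.$$
This verifies the hypotheses of Lemma 3.1 and gives (S.7) for $j+1$.

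After round $r$, w.h.p. some block has impurity at least $N^{1-\beta}$. The procedure is then not exact.

**Upper bound.** Call a point *misplaced* if it is clean and in the upper block, or noisy and in the lower block. We show that w.h.p. at most $Ng_{r-j}^{-\gamma}$ points are misplaced after round $j$ of Algorithm 1.

For $j=1$, apply Lemma 3.2 with $v=N_1N_2/N$, so that $T=(4+2\eta+o(1))g_r$. For small $\epsilon$, at most $Ne^{-\gamma g_r}=Ng_{r-1}^{-\gamma}$ points are misplaced.

Suppose that the bound holds after round $j<r$. Both blocks have size $\Theta(N)$, and each satisfies
$$n\rho(1-\rho)\le v:=Ng_{r-j}^{-\gamma}.$$
Here $v\ge N^{2/3}$, and Step 2 has $T\ge12g_{r-j}$. Apply Lemma 3.2 to both blocks with $\epsilon=1/3$. After merging, the number of misplaced points is w.h.p. at most
$$4Ne^{-2g_{r-j}}\le Ng_{r-j-1}^{-\gamma}.$$

After round $r$, at most $N^{1-\gamma}<1$ points are misplaced, so the algorithm is exact. Because $\gamma>1$, every round after the first uses $o(N)$ subsets, and the total is within the budget. ∎
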